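# An Exact Algorithmic Threshold for Feature Learning in Infinitely Wide ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite width makes training convex in the kernel regime and, over the law of the neurons, in two-layer networks. For deep networks that learn features, the limiting dynamics are known but a comparable optimization theory is missing. We prove an obstruction to such a theory. We consider depth-$\mu$P ResNets with a periodic activation or a sinusoidal input embedding, make all layers trainable, and send the width to infinity on an explicit finite dataset. For large datasets, the best normalized margin within any fixed distance of initialization is $\sqrt{\xi(1)}$, where $\xi$ is an explicit overlap kernel. The best margin that a stable algorithm can reach is exactly $\int_0^1\sqrt{\xi'}$, which is strictly smaller at every depth $L\ge2$. Stable algorithms include SGD run for any width-independent number of steps, and a backpropagation algorithm attains the threshold. For the activation $\sqrt{2T}\sin$, the two values tend to $\sqrt T$ and $2\sqrt{\tanh(T/4)}$ as $L\to\infty$, while training with decoupled backward weights reaches $0$. Consequently, the regularized loss can have a nearly zero minimum next to the initialization although no stable algorithm appreciably improves on the untrained network.

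## 1 Introduction

Optimization theory for wide networks rests on hidden convexity. In the kernel regime, a convex loss plus the squared distance to initialization is strongly convex [13]. In two-layer mean-field networks, the loss is convex in the law of the neurons [7, 15]. These cases suggest that enough width removes all computational barriers.

For deep networks, $\mu$P [20] and depth-$\mu$P [4, 21] give limits in which features evolve. These limits describe what an algorithm does, but not how it compares with the best available network. Yao, Wu and Gao [22] ask why guarantees of the kernel type are still missing. They point to the *forward–backward coupling* created by using each random matrix together with its transpose. This leads to the following question:

> *Does infinite width allow training to reach the best network near its initialization? If not, how much is lost, and how much does the coupling contribute?*

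We answer it exactly on one family of datasets. The initial matrices make the first-layer neurons interact, and the landscape becomes a spin glass. Our contributions are as follows.

- **Gaussian representation of the landscape.** Uniformly over a ball around initialization, with all layers free to move, the margin reduces to a Gaussian field with an explicit covariance. Its maximum is $\mathrm{OPT}=\sqrt{\xi(1)}$.
- **Exact algorithmic threshold.** No stable algorithm exceeds $\mathrm{ALG}=\int_0^1\sqrt{\xi'}$. A width-independent number of forward and backward passes comes arbitrarily close to it. We have $\mathrm{ALG}<\mathrm{OPT}$ exactly when $L\ge2$.
- **Role of the coupling.** For periodic activations, decoupled training reaches $0$ on this scale. Thus $W_\ell^\top$ accounts for all of $\mathrm{ALG}$, and still does not suffice for $\mathrm{OPT}$.
- **Failure of global convergence.** For every fixed strength of regularization toward initialization, stable algorithms miss the minimum of the regularized loss by a constant. The gap survives as $L\to\infty$.

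## 2 Related Work

**Width and depth limits.** Tensor Programs give the infinite-width limit of finitely many training steps [19, 20]. Large-depth limits are studied in [4, 11, 21]. Joint limits during training are proved in [5] for $1/L$ branch scaling and in [23] for linear depth-$\mu$P networks. Chen et al. [6] show that if unregularized infinite-width training converges, its lim point is a global minimum. That result does not bound the distance travelled, so it is consistent with ours.

**Algorithmic barriers.** Overlap-gap arguments originate in [10]. They give barriers for perceptrons whose number of samples grows with the number of weights [2, 8]. Huang and Sellke [12] find the exact threshold of Lipschitz algorithms in mean-field spin glasses. The expression $\int\sqrt{\xi'}$ is the threshold of the continuous random energy model in a query model [1]. For $\xi(t)=t^2$, the ratio $\mathrm{ALG}/\mathrm{OPT}$ is that of the greedy algorithm for the largest average submatrix [9], which is optimal among online algorithms [3].

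**Relation to prior work.** To our knowledge, no exact algorithmic gap was known for a network whose width diverges while the dataset stays fixed. Our upper bound borrows from [16, 18] the idea of adding correlated runs that each contribute a prescribed amount of new material, and from [12] the use of Lipschitz concentration. The new step is an induction that removes this material and treats what remains as another stable algorithm. The matching algorithm follows the greedy principle of [1, 9].

We do not use the claim of [22] that the coupling is $O(L^{-2})$ per layer. That count omits terms, because $W_\ell^\top$ enters the update of every earlier layer. The order is $L^{-1}$, as in [21, Proposition 4.2] and [4].

## 3 Preliminaries

**Model and Training Setup.** Write $\langle y,y'\rangle_n=y^\top y'/n$, with norm $\|\cdot\|_n$. We use the depth-$\mu$P ResNet with $N$ outputs:
$$h_0=\iota\Big(\frac{Ux}{\sqrt d}\Big),\qquad h_\ell=h_{\ell-1}+\frac{W_\ell\,\phi(h_{\ell-1})}{\sqrt{Ln}},\qquad f_a(x)=\langle v_a,h_L\rangle_n .$$
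The parameters $\theta=(U,W_1,\dots,W_L,V)$, with $V=(v_1,\dots,v_N)$, start at a point $\theta_0$ with i.i.d. $\mathcal N(0,1)$ entries. From now on $U,W_\ell,V$ denote initial values, and $\Delta$ denotes a change. Let
$$\operatorname{dist}(\theta)=|\theta-\theta_0|/\sqrt n,\qquad B_R=\{\theta:\operatorname{dist}(\theta)\le R\}.$$
In this metric, an SGD step with the depth-$\mu$P learning rate $\eta_cn$ has length of order one.

**Assumption 3.1.** The activation $\phi$ is bounded and odd, $\phi$ and $\phi'$ are Lipschitz, and $\phi\circ\iota\not\equiv0$. One of the following holds:

- (a) $\iota=\mathrm{id}$ and $\phi$ is $2\pi$-periodic;
- (b) $\iota=\sin$.

Case (a) is the architecture of [22]. Case (b) covers, for example, tanh ResNets with a trainable sinusoidal embedding. The assumption is in force throughout.

**Dataset.** Let $H=\log N$, $\sigma=H^{1/4}$ and $d=2N+1$. For $a\in[N]$, output $a$ must separate two tokens that share the position $a$:
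$$x_a^\pm=\sqrt d\,(a\,e_0+\sigma e_{a,\pm}).$$
Here the $e$'s are the standard basis vectors. The margins and the *score* are
$$m_a(\theta)=f_a(x_a^+)-f_a(x_a^-),\qquad \mathsf S(\theta)=\frac1{2\sqrt{NH}}\sum_{a=1}^Nm_a(\theta).$$
We write $u=\Delta U\,e_0\in\mathbb R^n$ for the change in the position column.

**Stable Algorithms.** An algorithm maps the initialization and an independent seed to parameters $\theta$.

**Definition 3.2.** Fix $N$. An algorithm is *stable* if for every $\epsilon>0$ there are maps $\tilde u_n$ of the same inputs such that:

1. $\tilde u_n$ is $\Lambda_n$-Lipschitz in $V$, with $\Lambda_n=o(\sqrt n)$;
2. $\limsup_n\mathbb P(\|u-\tilde u_n\|_n>\epsilon)\le\epsilon$.

No bound on running time is imposed.

A *program* is a finite sequence of vectors whose description does not depend on $n$. It starts from the columns of $U$ and $V$ and from fresh standard Gaussian vectors. It may apply coordinatewise Lipschitz maps, and it may multiply by $W_\ell/\sqrt n$, by $W_\ell^\top/\sqrt n$, or by independent copies of these matrices.

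A vector is *computable* if, for every $\epsilon>0$, some program vector is $\epsilon$-close to it in $\|\cdot\|_n$ with probability at least $1-\epsilon$ for large $n$. An algorithm is *decoupled* if $u$ is computable by programs that never use any $W_\ell^\top$.

**Proposition 3.3.** If $u$ is computable, the algorithm is stable. This includes any width-independent number of SGD steps on a $C^1$ loss, with arbitrary batches, layerwise effective learning rates, momentum, and decay toward $\theta_0$. The same methods are decoupled if the backward weights are initialized independently, as in [22].

The proof is in Appendix B.

**Conventions.** We let $n\to\infty$ first and then $N\to\infty$. "With high probability" (w.h.p.) refers to the first limit, for each large $N$. A term is $o(1)$ if it vanishes in this iterated limit, and $o_n(1)$ if it vanishes as $n\to\infty$. Constants $C,c>0$ do not depend on $n$ or $N$.

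## 4 The Landscape Around Initialization

**Overlap Kernel.** Let $\mu$ be a law on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\alpha$ be uniform on $\mathbb T$, and let $\alpha'-\alpha\sim\mu$ be independent of $\alpha$. Starting from $q_0=c_0=0$, set
$$q_\ell=q_{\ell-1}+\tfrac1L\mathbb E\,\phi(\iota(\alpha)+Z)^2,\qquad c_\ell=c_{\ell-1}+\tfrac1L\mathbb E\,\phi(\iota(\alpha)+Z)\,\phi(\iota(\alpha')+Z').\tag{1}$$
Here $(Z,Z')$ is an independent centered Gaussian pair with variances $q_{\ell-1}$ and covariance $c_{\ell-1}$.

Put $\mathcal K(\mu)=c_L$ in case (a) and $\mathcal K(\mu)=c_L+\mathbb E\sin\alpha\sin\alpha'$ in case (b). This functional is weakly continuous. Define
$$\xi(t)=\mathcal K\big(t\delta_0+(1-t)\,\mathrm{Unif}\big),\qquad \mathrm{OPT}=\sqrt{\xi(1)},\qquad \mathrm{ALG}=\int_0^1\sqrt{\xi'(t)}\,dt.$$
Thus $\xi(t)$ is the feature covariance of two forward passes whose first-layer phases agree on a fraction $t$ of the neurons.

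**Proposition 4.1.** The function $\xi$ is a power series with nonnegative coefficients, and $\xi(0)=0$. If $L=1$ then $\mathrm{ALG}=\mathrm{OPT}$. If $L\ge2$ then $0<\mathrm{ALG}<\mathrm{OPT}$.

The proof is in Appendix B.

**Gaussian Representation.** For $\alpha\in\mathbb R^n$, let $h_\ell(\alpha)$ be the forward pass through the initial matrices, started from $h_0=\iota(\alpha)$. Let $\Psi(\alpha)=h_L(\alpha)-\alpha$ in case (a) and $\Psi(\alpha)=h_L(\alpha)$ in case (b). In both cases $\Psi$ is a function on $\mathbb T^n$. With $\alpha^{a\pm}=Ux_a^\pm/\sqrt d$, define
$$X(u)=\frac1{\sqrt{2N}}\sum_{a=1}^N\big\langle v_a,\ \Psi(\alpha^{a+}+au)-\Psi(\alpha^{a-}+au)\big\rangle_n.\tag{2}$$
Given $U$ and the $W_\ell$, this is a centered Gaussian field.

Let $Q=N\lceil H\rceil$, and let $\mathbb G\subset\mathbb T$ be the subgroup of order $Q$. A *rounding* of $u$ is any $z\in\mathbb G^n$ within $2\pi/Q$ of $u$ in every coordinate, modulo $2\pi$.

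**Proposition 4.2 (Gaussian representation).** Fix $R>0$. With high probability,
$$\mathsf S(\theta)=\frac{X(u)}{\sqrt{2H}}+o(1)\quad\text{for all }\theta\in B_R,$$
and $X(u)-X(z)=o(\sqrt H)$ for all $u\in\mathbb R^n$ and all roundings $z$ of $u$.

The hidden layers may move by order one, but such a move cannot help $N$ outputs at once on this scale. The proof is in Appendix C.

**Theorem 4.3 (The optimum).** Fix $L\ge1$ and $R>0$. With high probability, $\max_{B_R}\mathsf S=\mathrm{OPT}+o(1)$.

The proof is in Appendix D.

## 5 Training-Time Coupling and the Algorithmic Threshold

Suppose that an algorithm fixes the coordinates of $u$ a few at a time. Each has about $N$ distinguishable values. Once a fraction $t$ is fixed, the next neuron sees a field of variance $\xi'(t)$ and can gain $\sqrt{2H\xi'(t)}$. Our main result says that this is the best a stable algorithm can do, even if it revises every coordinate arbitrarily often.

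**Theorem 5.1 (The algorithmic threshold).** Fix $L\ge1$ and $R,\epsilon>0$. There is $N_0$ such that the following hold for every $N\ge N_0$, as $n\to\infty$.

1. Every stable algorithm satisfies $\mathbb P\big(\theta\in B_R,\ \mathsf S(\theta)>\mathrm{ALG}+\epsilon\big)\to0$.
2. Some stable algorithm, which uses a width-independent number of forward and backward passes, satisfies $\mathbb P\big(\theta\in B_R,\ \mathsf S(\theta)\ge\mathrm{ALG}-\epsilon\big)\to1$.
3. In case (a), every decoupled algorithm satisfies $\mathbb P\big(\theta\in B_R,\ \mathsf S(\theta)>\epsilon\big)\to0$.

Part 1 is proved in Appendix E, and parts 2 and 3 in Appendix F. The number $N_0$ does not depend on the algorithm. The optimizer and its number of steps may therefore be chosen after the dataset.

**Regularized Training.** For a target $y>0$, consider the hinge loss
$$\mathcal L_y(\theta)=\frac1N\sum_{a=1}^N\Big(1-\frac{m_a(\theta)}{2y\sqrt{H/N}}\Big)_+ .$$
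It equals $1+o_n(1)$ at initialization.

**Corollary 5.2.** Let $L\ge2$, $\mathrm{ALG}<y<\mathrm{OPT}$, $\gamma=1-y^2/\xi(1)$ and $\lambda>0$. With high probability, some $\theta$ with $\operatorname{dist}(\theta)\le N^{-\gamma}$ has $\mathcal L_y(\theta)=o(1)$. In contrast, the output of every stable algorithm satisfies, w.h.p.,
$$\mathcal L_y(\theta)+\lambda\operatorname{dist}(\theta)^2\ \ge\ 1-\mathrm{ALG}/y-o(1).$$

The proof is in Appendix D. For the linearized network, the same objective is strongly convex.

**The Infinite-Depth Limit.** For the sine ResNet, both values have closed forms.

**Corollary 5.3.** In case (a) with $\phi=\sqrt{2T}\sin$,
$$\mathrm{OPT}=\sqrt T\quad\text{for all }L,\qquad \lim_{L\to\infty}\mathrm{ALG}=2\sqrt{\tanh(T/4)}.$$

The proof is in Appendix B. For large $T$ and $L$, take $y=\sqrt T/2$ in Corollary 5.2. A network with nearly zero loss then lies at distance $N^{-3/4}$, while stable algorithms stay above $1-4/\sqrt T$.

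## 6 Conclusions

Infinite width does not remove computational barriers from deep feature learning. On our datasets, the best of all infinite-width SGD dynamics falls short of the limit of the finite-width optimum. For periodic activations there are three distinct levels: $0$ without the coupling, $\mathrm{ALG}$ with it, and $\mathrm{OPT}$ by exhaustive search. A global convergence theorem for training regularized toward initialization must therefore restrict the data or the architecture.

**Limitations.** The result is a worst-case one. It uses periodicity, an unnormalized position feature and many outputs, and it does not cover ReLU. It concerns bounded distance from initialization, and does not rule out fitting the data by moving further or by decaying the initial weights to zero. The constant $N_0$ depends on $L$, so the depth limit is taken last. The barrier is proved for stable algorithms, not for all polynomial-time algorithms.

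**Future Directions.** It is open whether a gap occurs for scalar outputs with normalized data, and whether plain SGD attains $\mathrm{ALG}$.

## References

[1] L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.*, 2020.

[2] M. Benedetti et al. Overlap gap and computational thresholds in the square wave perceptron. 2025.

[3] S. Bhamidi, D. Gamarnik, S. Gong. Finding a dense submatrix of a random matrix: sharp bounds for online algorithms. 2025.

[4] B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. *ICLR*, 2024.

[5] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes. arXiv:2603.18168.

[6] Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. *ICML*, 2025.

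[7] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[8] D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. *FOCS*, 2022.

[9] D. Gamarnik, Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.*, 2018.

[10] D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.

[11] S. Hayou, G. Yang. Width and depth limits commute in residual networks. *ICML*, 2023.

[12] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

[13] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

[14] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[15] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

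[16] M. Rahman, B. Virág. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 2017.

[17] V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Dokl. Akad. Nauk SSSR*, 1978.

[18] A. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 2022.

[19] G. Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685.

[20] G. Yang, E. Hu. Feature learning in infinite-width neural networks. *ICML*, 2021; arXiv:2011.14522.

[21] G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI. *ICLR*, 2024; arXiv:2310.02244.

[22] Z. Yao, R. Wu, T. Gao. Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075.

[23] R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

## Appendix A. Useful Mathematical Results

**(A1) Concentration** [14]. Under the standard Gaussian measure on $\mathbb R^m$ or the uniform measure on $\mathbb T^m$, we have $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. If $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-ct^2/\Lambda^2}$. The same tail bound holds for the supremum of a centered Gaussian family with variances at most $\Lambda^2$.

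**(A2) Maxima.** The expected maximum of $M$ centered Gaussians with variances at most $s^2$ is at most $s\sqrt{2\log M}$. For independent variables of variance $s^2$, this is asymptotically an equality as $M\to\infty$.

**(A3) Sudakov–Fernique.** If centered Gaussian families satisfy $\mathbb E(Y_i-Y_j)^2\le\mathbb E(X_i-X_j)^2$ for all $i,j$, then $\mathbb E\sup Y\le\mathbb E\sup X$. If there are $M$ indices and the hypothesis holds up to an additive $2s^2$, the conclusion holds up to $s\sqrt{2\log M}$. To see this, add independent $\mathcal N(0,s^2)$ variables to $X$.

**(A4) Master Theorem** [19; 20, Theorem 7.4]. For program vectors $y^1,\dots,y^k$ and pseudo-Lipschitz $\psi$, the average $\frac1n\sum_i\psi(y_i^1,\dots,y_i^k)$ converges almost surely to a constant. If the program never uses $W_\ell^\top$, then $W_\ell y/\sqrt n$ has a centered Gaussian limit independent of the initial vectors. In particular, $\langle v_a,W_\ell y/\sqrt n\rangle_n\to0$.

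We work throughout on the event that all $n\times n$ Gaussian matrices have operator norm at most $3\sqrt n$. Its probability tends to one.

## Appendix B. Stability and the Overlap Kernel

**Proof of Proposition 3.3.** Each program operation is $O(1)$-Lipschitz, so a computable $u$ is stable.

Computable vectors are closed under program operations. By (A4), their inner products converge in probability to constants. They are therefore also closed under multiplication by continuous functions of such inner products.

Next let $y,y'$ be computable and let $b$ be bounded and Lipschitz. Approximate $y'$ within $\epsilon$ by a program vector. Its empirical fourth moment is bounded, so clipping it at a large level $B$ changes it by at most $\epsilon$. Then approximate $y$ within $\epsilon/B$. The clipped product is a Lipschitz map, so $b(y)\odot y'$ is computable.

After finitely many steps, each change of a weight matrix is a linear combination of outer products of earlier vectors. The next forward pass, backward pass and update thus use only the operations above. With independent backward weights, no $W_\ell^\top$ appears. ∎

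**Proof of Proposition 4.1.** By oddness, $c_1=t\,\mathbb E\phi(\iota(\alpha))^2/L$, and the slope is positive. The extra term in case (b) is $t/2$.

For $\ell\ge2$, let $\psi$ be the convolution of $\phi$ with $\mathcal N(0,q_{\ell-1})$. The Hermite expansion gives
$$L(c_\ell-c_{\ell-1})=\sum_{j\ge0}\frac{c_{\ell-1}^j}{j!}\Big[\big(\mathbb E\psi^{(j)}(\iota(\alpha))\big)^2+t\operatorname{Var}\psi^{(j)}(\iota(\alpha))\Big].$$
The mean vanishes for $j=0$. By induction, all coefficients are nonnegative and $\xi(0)=0$.

The function $\psi$ is bounded, analytic and nonconstant, so $\psi'$ is not constant on any interval. The term $j=1$ therefore contributes a positive multiple of $t^2$. Finally, Cauchy–Schwarz gives $\mathrm{ALG}\le\mathrm{OPT}$, with equality exactly when $\xi'$ is constant. ∎

**Proof of Corollary 5.3.** Here $q_\ell=T\ell/L$ and $c_\ell=c_{\ell-1}+\frac TL\,t\,e^{c_{\ell-1}-q_{\ell-1}}$. This is the Euler scheme for $\partial_sc=te^{c-s}$ on $[0,T]$. Hence $\xi(1)=T$ and
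$$\xi(t)\to-\log(1-\kappa t),\qquad\kappa=1-e^{-T}.$$
By convexity, the derivatives converge on $(0,1)$. The functions $\sqrt{\xi'}$ are bounded in $L^2$, so their integrals converge to $2(1-\sqrt{1-\kappa})/\sqrt\kappa=2\sqrt{\tanh(T/4)}$. ∎

## Appendix C. Gaussian Representation of the Landscape

Let $\Psi^\ell$ be defined like $\Psi$, with $h_\ell$ in place of $h_L$. The maps $\Psi^\ell$ and $\phi(h_\ell)$ are periodic, odd, $C$-Lipschitz and bounded in $\|\cdot\|_n$. For uniform $\alpha\in\mathbb T^n$ they are therefore centered, and (A1) gives
$$\mathbb E_\alpha(w^\top\Psi^\ell)^2+\mathbb E_\alpha(w^\top\phi(h_\ell))^2\le C|w|^2.\tag{3}$$

### C.1 A uniform kernel limit

As in Sudakov's theorem on typical projections [17], averaging over the input sharpens concentration in the weights.

**Lemma C.1.** Let $\mu_\delta$ be the empirical law of the coordinates of $\delta$. Then, in probability,
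$$\sup_{\delta\in\mathbb T^n}\big|\mathbb E_\alpha\langle\Psi(\alpha),\Psi(\alpha+\delta)\rangle_n-\mathcal K(\mu_\delta)\big|\to0 .$$

*Proof.* A prime on a vector denotes evaluation at $\alpha+\delta$. Fix real $\beta,\beta'$, taken to be integers in case (a), and put
$$\Gamma_\ell=\mathbb E_\alpha\frac1n\sum_je^{\mathrm i(\beta h_{\ell,j}+\beta'h'_{\ell,j})},\qquad K_\ell=\mathbb E_\alpha\langle\Psi^\ell,\Psi^{\ell\,\prime}\rangle_n.$$
Take $\mu=\mu_\delta$ in (1). We prove by induction, uniformly in $\delta$, that
$$\Gamma_\ell=\Gamma_0\,e^{-(\beta^2+\beta'^2)q_\ell/2-\beta\beta'c_\ell}+o_n(1),\qquad K_\ell=K_0+c_\ell+o_n(1).$$

Let $x=\phi(h_{\ell-1})$, and approximate $\phi$ by uniformly bounded trigonometric polynomials. In case (b) it suffices to do so on compact sets, because $\|h_{\ell-1}\|_n\le C$. The induction hypothesis gives
$$\mathbb E_\alpha\langle x,x'\rangle_n=L(c_\ell-c_{\ell-1})+o_n(1),\qquad \mathbb E_\alpha\|x\|_n^2=L(q_\ell-q_{\ell-1})+o_n(1).$$
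By (A1), these inner products have variance $O(1/n)$ in $\alpha$.

Averaging over $W_\ell$ multiplies the integrand of $\Gamma_{\ell-1}$ by $\exp(-\|\beta x+\beta'x'\|_n^2/2L)$. It adds $\mathbb E_\alpha\langle x,x'\rangle_n/L$ to $K_{\ell-1}$. So the conditional means are as claimed.

It remains to bound the fluctuations in $W_\ell$. By (3), the gradient of $\Gamma_\ell$ in each row of $W_\ell$ has norm $O(n^{-3/2})$. Thus $\Gamma_\ell$ is $O(1/n)$-Lipschitz in $W_\ell$. The increment $K_\ell-K_{\ell-1}$ is a sum of terms $n^{-3/2}\operatorname{tr}(W_\ell M)$ and $n^{-2}\operatorname{tr}(W_\ell MW_\ell^\top)$, where $\|M\|_{\rm op}\le C$ by (3).

By (A1) and Bernstein's inequality for Gaussian quadratic forms, a deviation of fixed small size $\epsilon$ has probability at most $Ce^{-c\epsilon^2n^2}$. Take a union bound over a grid of mesh $1/n$ in $\mathbb T^n$, which has $e^{o(n^2)}$ points. Lipschitz continuity in $\delta$ completes the induction. ∎

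### C.2 Covariances

Given the position column of $U$, the $2nN$ phases $\alpha_i^{a\pm}\bmod2\pi$ are independent wrapped Gaussians. Since $\sigma\to\infty$, their joint density is at most $e^{o(1)nN}$ times the uniform density. We will use the following consequence.

**(P)** Suppose that each of $e^{O(nH)}$ events has probability at most $Ce^{-cnN}$ under uniform phases. Then w.h.p. none of them occurs.

Fix a partition of $[n]$ into a bounded number of ordered blocks. Call $\Phi:\mathbb T^n\to\mathbb R^n$ *blockwise Lipschitz* if, for each block and all values of the earlier blocks, it is $C$-Lipschitz as a map from that block into $L^2$ of the later blocks. Lipschitz maps have this property. Let $X_\Phi$ be the field (2) with $\Phi$ in place of $\Psi$.

**Lemma C.2.** Take at most $3^n$ centered, blockwise Lipschitz maps with $\mathbb E\|\Phi\|_n^2\le C$, independent of $U$ and $V$. With high probability, for any two of them and all $z,z'\in\mathbb G^n$,
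$$n\operatorname{Cov}_V\big(X_\Phi(z),X_{\Phi'}(z')\big)=\frac1N\sum_a\mathbb E_\alpha\big\langle\Phi(\alpha),\Phi'(\alpha+a(z'-z))\big\rangle_n+o(1).$$
If the terms of (2) carry weights $w_a\in[0,1]$, the same holds with factors $w_a^2$ on the right, simultaneously for any $2^N$ weight vectors.

*Proof.* Take uniform phases, and let $F^2=n\operatorname{Var}_V(X_\Phi(z)\pm X_{\Phi'}(z'))$. Let $F_j^2$ be the conditional mean of $F^2$ given the phases in the first $j$ blocks.

By the triangle inequality, $F_j$ is $C/\sqrt{nN}$-Lipschitz in the phases of block $j$. By (A1), $|F_j-F_{j-1}|\le\epsilon$ outside an event of probability $Ce^{-c\epsilon^2nN}$. Hence $F$ concentrates around $(\mathbb EF^2)^{1/2}$.

In $\mathbb EF^2$, the cross terms between $\alpha^{a+}$ and $\alpha^{a-}$ vanish by centering. Apply (P) and polarize. ∎

A *partial configuration* is a vector $z\in(\mathbb G\cup\{*\})^n$. Its assigned set is $S=\{i:z_i\ne*\}$. Put $\Psi_S=\mathbb E[\Psi\mid\alpha_S]$ and $X(z)=X_{\Psi_S}(z)$. The empty configuration has $X=0$.

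Averaging over an unassigned phase is the same as giving it a uniform shift. Lemmas C.1 and C.2 therefore give, uniformly over partial configurations,
$$n\operatorname{Cov}(X(z),X(z'))=\frac1N\sum_a\mathcal K(\mu_a)+o(1),\tag{4}$$
where
$$\mu_a=\frac1n\sum_{i\in S\cap S'}\delta_{a(z_i'-z_i)}+\Big(1-\frac{|S\cap S'|}n\Big)\mathrm{Unif}.$$
If $z$ and $z'$ agree on $S\cap S'$, the right side of (4) is $\xi(|S\cap S'|/n)+o(1)$.

**Lemma C.3.** Let $A\subset S\cap S'$. Suppose that $z_i'-z_i$ takes each value for at most $3n/H^2$ indices $i\in A$. Then replacing $z_i$ by $*$ on $A$ changes (4) by $o(1)$.

*Proof.* Let $\nu(g)=\frac1n\#\{i\in A:z_i'-z_i=g\}$. The $r$-th Fourier coefficient of $\mu_a$ changes by $\hat\nu(ra)$. For $1\le r\le H$, the numbers $r,2r,\dots,Nr$ are distinct modulo $Q$. Parseval's identity gives
$$\frac1N\sum_a|\hat\nu(ra)|^2\le\frac QN\sum_g\nu(g)^2\le\frac{3\lceil H\rceil}{H^2}\to0 .$$
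The claim follows because $\mathcal K$ is uniformly continuous on the compact space of laws on $\mathbb T$. ∎

### C.3 Proof of Proposition 4.2

Collect the features of the $2N$ inputs into $n\times2N$ matrices. Let $\|D\|_{(p)}$ be the Schatten $p$-norm of $D/\sqrt n$.

*Features of the initial matrices.* Fix $z\in\mathbb G^n$ and a layer $\ell$. Let $\mathbf x$ have columns $\phi(h_\ell(\alpha^{a\pm}+az))$. Under uniform phases these columns are independent and centered. For a unit vector $w\in\mathbb R^{2N}$, the norm $\|\mathbf xw\|_n$ has mean at most $C$ and is $C/\sqrt n$-Lipschitz. Using (A1), (P) and a net for $w$, we get w.h.p.
$$\|\mathbf x\|_{(\infty)}=o(\sqrt N)\quad\text{for all }z\text{ and }\ell.\tag{5}$$

*Updates as controls.* Let $\theta\in B_R$, and let $z$ be a rounding of $u$, lifted to $\mathbb R^n$ next to $u$. The network $\theta$ is the initial network at the phases $\alpha^{a\pm}+az$, with additive controls:

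- $D_0$ is added to the phases, and has columns $\sigma\Delta Ue_{a,\pm}+a(u-z)$;
- $D_\ell=\Delta W_\ell\,\phi(\mathbf h_{\ell-1})/\sqrt{Ln}$ is added at layer $\ell$, where $\mathbf h$ denotes the features of $\theta$.

The rounding part of $D_0$ has rank one and norm $O(\sqrt N/H)$. The token part has $(2)$-norm at most $\sigma R$. For $\ell\ge1$, Hölder's inequality gives
$$\|D_\ell\|_{(1)}\le R\|\phi(\mathbf h_{\ell-1})\|_{(2)},\qquad\|D_\ell\|_{(2)}\le R\|\phi(\mathbf h_{\ell-1})\|_{(\infty)}.$$
The matrix $\phi(\mathbf h_{\ell-1})$ differs from the one in (5) by at most $C\sum_{j<\ell}\|D_j\|_{(2)}$ in $(2)$-norm. By induction on $\ell$, the controls lie in a deterministic set
$$\mathcal D=\big\{D:\ \|D_\ell\|_{(1)}\le C\sigma\sqrt N,\ \ \|D_\ell\|_{(2)}\le\epsilon_N\sqrt N\ \text{ for all }\ell\big\},\qquad\epsilon_N\to0.$$

*Effect of the controls.* Let $X(z,D)$ be the field (2) with the controls inserted, and let $Y(D)=X(z,D)-X(z,0)$. Then
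$$\mathbb E_V(Y(D)-Y(D'))^2\le\frac C{nN}\sum_\ell\|D_\ell-D'_\ell\|_{(2)}^2.$$
Use (A3) to compare $Y$ with $\frac C{n\sqrt N}\sum_\ell\operatorname{tr}(G_\ell^\top D_\ell)$, where the $G_\ell$ are standard Gaussian matrices. Since $\mathbb E\|G_\ell\|_{(\infty)}\le2$ for large $n$, we obtain $\mathbb E\sup_{\mathcal D}|Y|\le C\sigma$.

Each $Y(D)$ has variance at most $C\epsilon_N^2/n$. By (A1) and a union bound over the $Q^n$ choices of $z$, w.h.p.
$$\sup_{z,D}|Y|\le C\sigma+C\epsilon_N\sqrt H=o(\sqrt H).$$
Keeping only the rounding part of $D_0$ proves the second assertion.

*The remaining terms.* In case (a), the linear position term cancels in each margin. The initial token terms contribute $o_n(1)$, since they are independent of $V$. In both cases $\sum_a\|h_L(x_a^+)-h_L(x_a^-)\|_n^2\le C\sigma^2N$. So $\Delta V$ changes $\sqrt{2H}\,\mathsf S$ by at most $CR\sigma=o(\sqrt H)$. This proves the first assertion. ∎

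From now on we condition on matrices $U,W_\ell$ for which the conclusions of this appendix hold.

## Appendix D. The Optimum

**A codebook.** Fix $\gamma\in(0,1)$. Take the first $\lceil H^4\rceil$ primes larger than $H^2$; they are at most $H^5$ for large $N$. Give each neuron an independent uniform choice $p_i$ among them. Let $M=\lfloor N^{1-\gamma}/H^6\rfloor$ and
$$\mathcal C_i=\{2\pi p_ij/Q:0\le j<M\},\qquad\mathcal C=\prod_i\mathcal C_i.$$
All entries lie in $[0,N^{-\gamma}]$, and $\log M=(1-\gamma+o(1))H$.

A nonzero integer of size less than $Q$ has at most $\log_2Q$ prime factors. Hence w.h.p., for all $z,z'\in\mathcal C$, each nonzero value of $z_i'-z_i$ occurs at most $n/H^2$ times. Lemma C.3 gives
$$n\operatorname{Cov}(X(z),X(z'))=\xi(t)+o(1),\qquad t=\tfrac1n\#\{i:z_i=z_i'\}.$$

**Proof of Theorem 4.3.** By (A1) and (A2), $\max_{\mathbb G^n}X\le\sqrt{2H}(\mathrm{OPT}+o(1))$ w.h.p. Proposition 4.2 gives the upper bound.

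For the lower bound, compare $X$ on $\mathcal C$ with $Y(z)=\frac{\sqrt{\xi(1)}}n\sum_iG_{i,z_i}$, where the $G$'s are independent standard Gaussians. Convexity gives $\xi(1)-\xi(t)\ge\xi(1)(1-t)$. So (A3) applies with $s^2=o(1)/n$. Together with (A1) and (A2), it yields w.h.p.
$$\max_{\mathcal C}X\ge\sqrt{2H}\big(\sqrt{(1-\gamma)\xi(1)}-o(1)\big).\tag{6}$$
Changing only the position column by the maximizer costs distance at most $N^{-\gamma}$. Let $\gamma\downarrow0$. ∎

**Proof of Corollary 5.2.** Use the maximizer in (6), where now $(1-\gamma)\xi(1)=y^2$. Put $r_a=m_a/(2y\sqrt{H/N})$. Then $\frac1N\sum_ar_a\ge1-o(1)$.

Fix $\epsilon\in(0,1)$. The weighted form of Lemma C.2, with (A1) and (A2) applied over $\mathcal C$, gives
$$\frac1N\sum_aw_ar_a\le\Big(\frac1N\sum_aw_a^2\Big)^{1/2}+o(1)\quad\text{for all }w\in\{1-\epsilon,1\}^N.$$
Take $w_a=1-\epsilon$ exactly on $A=\{a:r_a<1\}$. The square root is then at most $1-\epsilon|A|/N+\epsilon^2/2$. Subtracting the two inequalities gives
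$$\mathcal L_y=\frac1N\sum_{a\in A}(1-r_a)\le\frac\epsilon2+o(1).$$
Since $\epsilon$ is arbitrary, this proves the first claim.

For the second, the objective exceeds one outside $B_{\lambda^{-1/2}}$. Inside this ball, use $\mathcal L_y\ge1-\mathsf S/y$ and Theorem 5.1(1). ∎

## Appendix E. The Barrier for Stable Algorithms

### E.1 Rules

A *rule* is a sequence of random partial configurations $z=z(\omega,s)$, defined for infinitely many $n$, with the following properties.

- $\omega$ is a standard Gaussian vector whose first block is $V$.
- The seeds $s_1,\dots,s_n$ are independent of each other and of $\omega$, and $z_i$ depends on $s$ only through $s_i$.
- For some $\Lambda_n=o(\sqrt n)$ and all $\omega,\omega'$,
$$\frac1n\sum_i\mathbb P_s\big(z_i(\omega,s)\ne z_i(\omega',s)\big)\le\Lambda_n\frac{|\omega-\omega'|}{\sqrt n}.$$

A rule has *mass* $t$ if its expected fraction of assigned coordinates is $t$.

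Run a rule with common seeds on inputs $\omega^1,\dots,\omega^m$ that are jointly Gaussian and individually standard. Let $s'_i$ be further independent seeds. For $|\psi|\le1$,
$$\operatorname{Var}\Big(\frac1n\sum_i\psi(z_i^1,\dots,z_i^m,s_i')\Big)\le\frac{1+4m^2\Lambda_n^2}n\to0.\tag{7}$$
Indeed, the summands are independent given the inputs, and their conditional mean is $2m\Lambda_n/\sqrt n$-Lipschitz in the underlying standard Gaussian vector.

Define
$$A(t)=\limsup_{N\to\infty}\ \sup\ \limsup_{n\to\infty}\frac{\mathbb EX(z)}{\sqrt{2H}}.$$
The supremum runs over rules of mass $t$ and over the conditioned matrices. Then $A(0)=0$.

For fixed $N$, $\sup_z|X(z)|$ is bounded in $L^2$ uniformly in $n$. Events of vanishing probability are therefore negligible in the expectations below.

### E.2 Removing the last coordinates

**Lemma E.1.** For $0<\eta\le t\le1$,
$$A(t)\le\max\{A(t-\eta),0\}+\sqrt{\eta\,\big(\xi(t)-\xi(t-\eta)\big)}.$$

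*Proof.* Fix a rule of mass $t$ and an integer $m\ge2$. Write $\Delta\xi=\xi(t)-\xi(t-\eta)$.

*Step 1: correlated runs.* Let $\omega^1$ be standard. For $k=2,\dots,m$ let
$$\omega^k=\rho_k\omega^{k-1}+\sqrt{1-\rho_k^2}\,\zeta^k,$$
where $\zeta^k$ is a fresh standard Gaussian vector and $\rho_k\in[0,1]$ is chosen below. Let $z^k=z(\omega^k,s)$, and let $X^k$ be the field built from the first block of $\omega^k$.

For $j<k$ and $g\in\mathbb G$, let $\nu_{kj}(g)$ be the expected fraction of indices $i$ that are assigned in both runs and satisfy $z_i^k-z_i^j=g$. Take fresh uniform seeds $s_i'\in[0,1]$. Call an assigned coordinate $i$ of $z^k$ *old* if, for some $j<k$, it is assigned in $z^j$ and $g=z_i^k-z_i^j$ satisfies
$$g=0\qquad\text{or}\qquad\nu_{kj}(g)\ge(1+s_i')/H^2.$$
Call the other assigned coordinates *new*.

For fixed $n$, the expected fraction of new coordinates is continuous in $\rho_k$. This follows from the Lipschitz property of the rule, since the seeds $s_i'$ smooth the threshold. The fraction vanishes at $\rho_k=1$. Choose $\rho_k$ so that it equals $\eta$. If this is impossible, set $\rho_k=0$; the fraction is then less than $\eta$.

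Let $y^k$ be $z^k$ with its new coordinates replaced by $*$, and put $\Delta_k=X^k(z^k)-X^k(y^k)$.

*Step 2: counting.* Let $\mathbb G_0$ consist of $0$ and all $g$ with $\nu_{kj}(g)\ge H^{-2}$ for some $j<k$. This set is deterministic, and $|\mathbb G_0|\le m^2H^2$. By (7), the tuple of all $z^k$ and $y^k$ lies w.h.p. in the deterministic set $\mathcal E$ of tuples with the following properties.

1. Each $z^k$ has assigned fraction $t+o_n(1)$. For $k\ge2$, its new fraction is at most $\eta+o_n(1)$.
2. Each old coordinate differs from the same coordinate of an earlier run by an element of $\mathbb G_0$.
3. For $j<k$, each value of $z_i^k-z_i^j$ occurs on at most $3n/H^2$ new coordinates of $z^k$.

For the third property, note that a value with $\nu_{kj}(g)\ge2/H^2$ never occurs on a new coordinate.

The first run has at most $(Q+1)^n$ choices. In later runs, each coordinate has three possible types. A new coordinate has $Q$ possible values, and an old one has at most $m|\mathbb G_0|=e^{o(H)}$. Thus
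$$\log|\mathcal E|\le nH\big(1+(m-1)\eta+o(1)\big).$$

*Step 3: variance.* For a fixed tuple in $\mathcal E$, the $\Delta_k$ are jointly Gaussian. By (4), $n\operatorname{Var}\Delta_k\le\Delta\xi+o(1)$.

For $j<k$, covariances between $X^k$ and $X^j$ equal those of $X$ multiplied by $\rho_{j+1}\cdots\rho_k$. Apply Lemma C.3 to the new coordinates of $z^k$, first against $z^j$ and then against $y^j$. This gives $n\operatorname{Cov}(\Delta_k,\Delta_j)=o(1)$. Hence
$$n\operatorname{Var}\sum_{k=2}^m\Delta_k\le(m-1)\Delta\xi+o(1).$$
Now apply (A2) over $\mathcal E$ to bound the expectation of this sum at the random tuple. For at least one $k\ge2$,
$$\frac{\mathbb E\Delta_k}{\sqrt{2H}}\le\sqrt{\Big(\eta+\frac1{m-1}\Big)\Delta\xi}+o(1).\tag{8}$$

*Step 4: the old part.* For this $k$, we have $\mathbb EX(z)=\mathbb E\Delta_k+\mathbb EX^k(y^k)$. After passing to a subsequence of widths, one of two cases holds throughout.

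Suppose that the expected new fraction is $\eta$. Then $y^k$ is a rule of mass $t-\eta$ for the field $X^k$. To see this, generate the chain backward from $\omega^k$ with fresh Gaussians, and append these to $\omega^k$. The coordinate $y_i^k$ is a deterministic function of $(z_i^1,\dots,z_i^k,s_i')$, so the Lipschitz constant is at most $m\Lambda_n$. Hence $\mathbb EX^k(y^k)\le\sqrt{2H}(A(t-\eta)+o(1))$.

Otherwise $\rho_k=0$, and $X^k$ is independent of the earlier runs. Given those runs, $y^k$ lies in a set of size $(1+m|\mathbb G_0|)^n$. By (A2), $\mathbb EX^k(y^k)=o(\sqrt H)$.

Combine either case with (8), and let $m\to\infty$. ∎

### E.3 Proof of Theorem 5.1(1)

Iterate Lemma E.1 with $\eta=1/B$. Since $\xi'$ is monotone and integrable,
$$A(1)\le\sum_{j=1}^B\sqrt{\eta\big(\xi(j\eta)-\xi((j-1)\eta)\big)}\ \xrightarrow[B\to\infty]{}\ \mathrm{ALG}.$$

Take $\tilde u$ from Definition 3.2 and condition on the algorithm's seed. With $s_i$ uniform on $[0,1]$, the rounding
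$$z_i=\frac{2\pi}Q\Big\lfloor\frac{Q\tilde u_i}{2\pi}+s_i\Big\rfloor$$
is a rule of mass one. By Proposition 4.2, $\mathbb EX(\tilde u)\le\sqrt{2H}(\mathrm{ALG}+o(1))$. After the limit in $n$, this error does not depend on the algorithm. By (A1), $\operatorname{Var}_VX(\tilde u)\le C_N(1+\Lambda_n^2)/n\to0$, where $C_N$ may depend on $N$.

Finally, $|X(u)-X(\tilde u)|\le C_N\|u-\tilde u\|_n$ w.h.p. For fixed large $N$, let the accuracy in Definition 3.2 tend to zero and apply Proposition 4.2. ∎

## Appendix F. Training with and without the Coupling

### F.1 Proof of Theorem 5.1(2)

Use the codebook $\mathcal C$ of Appendix D. Assign the neurons independently and uniformly to blocks $I_1,\dots,I_B$. Put $\eta=1/B$, $S_j=I_1\cup\dots\cup I_{j-1}$ and $t_j=(j-1)\eta$.

*Step 1: additive approximation.* Fix an integer $J$. Let $\Phi_j$ be the orthogonal projection of $\Psi$ onto functions of the form
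$$\sum_{i\in I_j}\sum_{r=1}^J\big[A_{ir}(\alpha_{S_j})\cos r\alpha_i+B_{ir}(\alpha_{S_j})\sin r\alpha_i\big].$$
These subspaces are mutually orthogonal.

Each $\Phi_j$ is centered and blockwise Lipschitz. For earlier blocks, this holds because the projection is an $L^2$ contraction. For block $j$, Bessel's inequality and (A1) give $\sum_{i,r}(w^\top A_{ir})^2+(w^\top B_{ir})^2\le C|w|^2$ for every value of $\alpha_{S_j}$.

Let $b_{ir}$ be the mean squared Euclidean norm of the $(i,r)$ term, and let $b_i=\sum_{r\le J}b_{ir}$. We claim that
$$\frac1n\sum_j\sum_{i\in I_j}|b_i-\xi'(t_j)|\le\frac C{J^2}+o_n(1),\tag{9}$$
where $C$ does not depend on $B$ or $J$.

To prove this, put $b_i^\infty=\mathbb E|\Psi_{S_j\cup\{i\}}-\Psi_{S_j}|^2$. Parseval's identity gives $0\le b_i^\infty-b_i\le J^{-2}\mathbb E|\partial_i\Psi|^2\le C/J^2$.

Fix $I\subset I_j$, and let $I'$ contain each element of $I$ independently with probability $\tau$. The Hoeffding decomposition gives
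$$\mathbb E\|\Psi_{S_j\cup I'}\|_n^2=\mathbb E\|\Psi_{S_j}\|_n^2+\frac\tau n\sum_{i\in I}b_i^\infty+O(\tau^2).$$
By Lemma C.1, the left side is $\xi(t_j+\tau|I|/n)+o_n(1)$, uniformly in $I$. Let $n\to\infty$ and then $\tau\to0$. Choosing $I$ according to the sign of $b_i^\infty-\xi'(t_j)$ proves (9).

By orthogonality and (9), the remainder $\Phi_0=\Psi-\sum_j\Phi_j$ satisfies $\mathbb E\|\Phi_0\|_n^2\le e^2_{B,J}+o_n(1)$, where
$$e_{B,J}^2=\xi(1)-\sum_j\eta\,\xi'(t_j)+C/J^2.$$
This tends to zero as $B,J\to\infty$. By Lemma C.2, (A1) and (A2), w.h.p.
$$\max_{\mathcal C}|X_{\Phi_0}|\le\sqrt{2H}\,(e_{B,J}+o(1)).\tag{10}$$

*Step 2: the gain from one block.* Fix the values of $z$ on $S_j$. Two distinct elements of $\mathcal C_i$ differ by some $g$ with $H/N\le|g|\le N^{-\gamma}$. Hence $\frac1N\sum_a\cos(rag)=o(1)$ for $r\le J$. For $z,z'\in\mathcal C$ that agree on $S_j$, Lemma C.2 therefore gives
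$$n\operatorname{Cov}(X_{\Phi_j}(z),X_{\Phi_j}(z'))=\frac1n\sum_{i\in I_j}b_i\mathbf 1\{z_i=z_i'\}+o(1).\tag{11}$$

Split every $\mathcal C_i$ into $m$ nearly equal parts. Let $M_k$ be the maximum of $X_{\Phi_j}$ when all coordinates in $I_j$ use their $k$-th part. Comparing with $\frac1n\sum_{i\in I_j}\sqrt{b_i}\,G_{i,z_i}$ through (A3) gives
$$\mathbb EM_k\ge\sqrt{2(1-\gamma)H}\Big(\frac1n\sum_{i\in I_j}\sqrt{b_i}-o(1)\Big).$$

The average $\frac1m\sum_kM_k$ is a maximum of Gaussians whose variances are at most $(C/m+o(1))/n$, by (11). Fix $\epsilon'>0$ and take $m$ large. By (A1), this average falls $\epsilon'\sqrt H$ below its mean with probability at most $e^{-2nH}$. There are at most $e^{nH}$ choices of $z$ on $S_j$, and $\epsilon'$ is arbitrary. So w.h.p., for every $j$ and every choice on $S_j$,
$$\max_{z_{I_j}}X_{\Phi_j}(z)\ge\sqrt{2(1-\gamma)H}\Big(\frac1n\sum_{i\in I_j}\sqrt{b_i}-o(1)\Big).\tag{12}$$

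*Step 3: the algorithm.* For $j=1,\dots,B$, choose $z$ on $I_j$ to maximize $X_{\Phi_j}$. Output $u=z$ and leave all other parameters unchanged. This point has distance at most $N^{-\gamma}\le R$. By (9), (10) and (12), its score is at least
$$\sqrt{1-\gamma}\,\sum_j\eta\sqrt{\xi'(t_j)}-C/J-e_{B,J}-o(1).$$
This exceeds $\mathrm{ALG}-\epsilon/2$ for small $\gamma$ and large $B,J,N$.

*Step 4: implementation by backpropagation.* Given the earlier blocks, $X_{\Phi_j}$ is a sum of functions of single coordinates. Each neuron thus compares $M$ numbers. These are determined by $v_a^\top A_{ir}$ and $v_a^\top B_{ir}$, evaluated at the current phases on $S_j$. Integration by parts gives
$$v_a^\top A_{ir}=-\frac2r\,\mathbb E\big[\partial_i(v_a^\top\Psi)\sin r\alpha_i\,\big|\,\alpha_{S_j}\big],$$
and similarly for $B_{ir}$.

One forward and one backward pass compute $\nabla(v_a^\top\Psi)$, whose $\|\cdot\|_n$ norm is bounded w.h.p. Average it over $K$ independent draws of the unassigned phases. This estimates the coefficients with mean squared error $O(1/K)$ per coordinate. The resulting loss of score is at most $C_N/\sqrt K$ in expectation. Add a small independent Gaussian to each of the $M$ numbers before comparing them. For large $K$ and small noise, both independent of $n$, the score exceeds $\mathrm{ALG}-3\epsilon/4$ with probability at least $1/2$.

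The noise makes near-ties rare. Each comparison therefore agrees with a Lipschitz map outside an arbitrarily small fraction of coordinates. The random blocks and primes can be generated from Gaussian vectors in the same way. Hence $u$ is computable, and the algorithm is stable. Its score converges in probability to a constant by Appendix B, so the bound $\mathrm{ALG}-\epsilon$ holds w.h.p. ∎

### F.2 Proof of Theorem 5.1(3)

In case (a), $X(u)$ is a finite linear combination of terms $\langle v_a,W_\ell x/\sqrt n\rangle_n$. If the algorithm is decoupled, each $x$ is computable without any $W_\ell^\top$. By (A4), $X(u)\to0$ in probability. Proposition 4.2 completes the proof. ∎
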